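# SplitSampling: Realizing Any Proxy Probability in Stochastic Dynamic-Tree Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based speculative decoding can gain from both context-aware topology and stochastic sampling. Recent methods combine the two losslessly under specific construction rules, which leaves open how much the combination can achieve in general. We answer this for arbitrary random trees and arbitrary lossless verifiers. Assign each prefix a *proxy probability*, with total mass $N$ and depth $D\le N$. The proxy determines a *ceiling*: the largest acceptance probability of each prefix under any lossless method whose tree contains prefixes with at most these probabilities, even a method that knows the whole target model. We introduce **SplitSampling**, which drafts from the proxy alone, reads the target only on its tree, and is exactly lossless. For every target simultaneously, it attains a $1-\varepsilon$ fraction of the ceiling at every prefix with $O(N\log D\log(1/\varepsilon))$ expected nodes. It attains a $1-\varepsilon$ fraction of the ceiling's acceptance length with $O_\varepsilon(N\log\log D)$ expected nodes. It attains the ceiling exactly with $O(\log^* D)$ expected target calls of $N$ nodes each. The dependence on $D$ is optimal in all three cases. Thus the joint design of drafter, topology, pruning rule and verifier reduces, up to a $\log\log D$ factor, to one concave program.

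## 1 Introduction

Speculative decoding [1, 2] accelerates a large language model by checking cheaply drafted tokens in one parallel pass. Tree-based methods check many continuations at once. Static trees [3, 4] work well with sampled candidates, while dynamic trees [5, 6] adapt their shape to the context by keeping the highest-scoring ones. The two ideas are hard to combine, because pruning a sampled token according to its value changes the distribution that the verifier must correct.

Hu, Weng, Zhang and Yairi [7] call the resulting trade-off the *one-hot dilemma*. Their RheoSampling uses a proxy probability to build the tree and the true sampling probability to verify it. It allows one sampled token per candidate pool, with a proxy that ignores the token's value, and leaves the choice of proxy to tuning. Later methods freeze the topology before sampling [8] or share the verifier's randomness with the drafter [9]. These works prove that particular constructions are lossless. They do not bound the distance to the best stochastic dynamic tree. That comparison ranges over all distributions on trees, and for each distribution the best verifier may depend on target probabilities that are never computed [12].

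In this paper, we show that one number per prefix describes this design space up to a small overhead, and we determine that overhead. We give the proxy a quantitative meaning: it is an allowance for the probability that a prefix appears in the tree. Every random tree defines such a proxy. Conversely, **SplitSampling** turns any proxy into a sampled tree and a verifier that compete with all methods respecting the allowance. The drafter splits and prunes sampled paths according to the tokens they contain. The number of copies at each split is geometric, which makes every unobserved target probability cancel during verification.

The paper makes four contributions:

- **Exact verification for any proxy.** One attempt of SplitSampling succeeds with probability exactly $1/3$ for every target. On success, its output has exactly the law that attains the ceiling.
- **Guarantees against all stochastic dynamic trees.** The overhead is $O(\log D)$ in nodes to approach the ceiling at every prefix, $O(\log\log D)$ in nodes to approach its acceptance length, and $O(\log^*D)$ in calls to attain it exactly.
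- **Matching lower bounds.** No method that knows only the proxy improves any of these orders. Layer-wise verification can require exponentially more nodes.
- **A design principle.** Maximizing an explicit concave function of the proxy gives a method within $O(\log\log D)$ of the best drafter and verifier at the same budget.

## 2 Preliminaries

### 2.1 Tree-Based Speculative Decoding

Fix a context, a finite vocabulary $\mathcal V$ and a depth $D\ge2$. A *node* is a string of length $1,\dots,D$, and $\varnothing$ is the root. We write $u\preceq x$ if $u$ is a prefix of $x$. The target has a next-token distribution, or *row*, $p(\cdot\mid x)$ for each $|x|\le D$, and $p(x)$ is the probability of the prefix $x$. For $f\ge0$, let $\|f\|$ be the sum of $f$ over the nodes. Logarithms are base 2, and $\log^*$ is the iterated logarithm.

A *round* is a random pair $(T,O)$. The tree $T$ is a prefix-closed set of nodes, and the output is $O=xv$ with $x\in T\cup\{\varnothing\}$ and $v\in\mathcal V$. As in [7, 10, 12], the round is *lossless* if extending $O$ autoregressively from $p$ to length $D+1$ gives the law $p$. The proper prefixes of $O$ are *accepted*. We write
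$$A(x)=\Pr[x\text{ is accepted}],\qquad \tau=\|A\|,$$
so $\tau$ is the expected acceptance length, excluding the final token.

A *scheme* specifies a lossless round for every target. It has *budget* $B$ if $\mathbb E|T|\le B$. It is *implementable* if its drafter does not depend on $p$ and its verifier reads only the rows at $T\cup\{\varnothing\}$. The drafter may depend on the context in any way.

### 2.2 Proxy Probabilities and the Acceptance Ceiling

A *profile* is a function $a$ with $a(\varnothing)=1$, with $0\le a(xv)\le a(x)p(v\mid x)$, and with $a=0$ at length $D+1$. Its *exit law* is
$$e(xv)=a(x)p(v\mid x)-a(xv).$$
Its *walk* starts at the root. From $x$, it moves to $xv$ with probability $a(xv)/a(x)$, and it halts with output $xv$ with probability $e(xv)/a(x)$. The walk therefore visits $x$ with probability $a(x)$ and has output law $e$. A profile is *on-path* if $a(x)$ can be computed from the rows at the proper prefixes of $x$.

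A *proxy* is any function $\pi\ge0$ on the nodes. Its *ceiling* is the on-path profile
$$a_\pi(xv)=\min\{\pi(xv),\,a_\pi(x)p(v\mid x)\}.\tag{1}$$
Let $e_\pi$ be its exit law and $\tau_\pi=\|a_\pi\|$. All three depend on the target.

**Lemma 1 (Ceiling).** *A round is lossless if and only if*
$$\Pr[xv\preceq O]=A(x)\,p(v\mid x)\quad\text{for all }|x|\le D,\ v\in\mathcal V.\tag{2}$$
*In particular, every exit law is lossless. Every lossless round with $\Pr[x\in T]\le\pi(x)$ for all nodes satisfies $A\le a_\pi$, and for each target some such round has $A=a_\pi$.*

The proof (Appendix A.1) is the single-path argument of [10, 12]. The round attaining equality drafts with knowledge of $p$. Our task is to match it without that knowledge.

## 3 Method

### 3.1 Two Obstacles to Realizing a Proxy

**Extinction.** For a proxy that decreases along paths, the natural drafter keeps a child $xv$ of a kept node with probability $\pi(xv)/\pi(x)$. The part of this tree that the target can use may be a critical branching process, which reaches depth $D$ with probability $O(1/D)$. Drafting a separate chain to every selected node avoids this, but can cost a factor $D$ in nodes.

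**Unobserved competition.** When two drafted paths are acceptable, only one can be emitted. The verifier must compensate each path exactly for its chance of losing. That chance depends on target rows outside the tree.

### 3.2 SplitSampling: Splitting and Pruning by Level

**Dual identity.** Tokens are sampled from a *guide* $q\ge0$, a draft model that may stop. Formally, $q(\varnothing)=1$, $\sum_vq(xv)\le q(x)$, and $q=0$ at length $D+1$. We need a real $n\ge1$ and an integer $L\ge0$ such that
$$\pi(x)\le 2^Ln\,q(x)\quad\text{for every node }x.\tag{3}$$
The *level* of a node compares its proxy with its sampling probability:
$$\ell(x)=\min\{j\ge0:\pi(x)\le2^jn\,q(x)\},\qquad \ell(\varnothing)=-1.$$
Levels may depend on the realized tokens, and may rise and fall arbitrarily along a path.

**Typed particles.** The tree is traced by particles of types $-1,0,\dots,L$. A particle of type $j$ is pruned when it moves to a node of level below $j$. Set
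$$\mu_{-1}=1,\qquad\mu_0=n,\qquad \mu_j=(L+1)2^jn\quad(1\le j\le L).$$
Let $\mathrm{Geom}(b)$ be the law on $\{0,1,\dots\}$ with $\Pr[\,\cdot\ge i\,]=(b/(1+b))^i$. Its mean is $b$. All random draws below are independent.

> **Algorithm 1 (Draft).** Place one particle of type $-1$ at the root and set $T=\emptyset$. Process each $x$ that holds particles, in order of depth.
>
> 1. *Split.* For $j=\ell(x),\dots,L-1$ in order, give each type-$j$ particle at $x$ a *litter* of $\mathrm{Geom}(\mu_{j+1}/\mu_j)$ new particles of type $j+1$ at $x$.
> 2. *Sample.* Each particle at $x$ of type $j\ge0$ moves to $xv$ with probability $q(xv)/q(x)$, and stops with the remaining probability. The particle of type $-1$ stops.
> 3. *Prune.* If a type-$j$ particle moves to $y$ with $\ell(y)<j$, record the move and remove the particle. Otherwise add $y$ to $T$.

This is the RESTART rule of rare-event simulation [17], with geometric litters. The target evaluates each node of $T$ once, however many particles visit it.

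### 3.3 SplitVerification: Exactness via Geometric Litters

Fix an on-path profile $a$ with $a\le\pi$ on the nodes, for example $a=a_\pi$. Let $e$ be its exit law. The verifier returns a string, VOID or FAIL. VOID means that the simulated walk has entered a node for which a lower type is responsible.

> **Algorithm 2 ($\mathrm{Verify}(P,x,\kappa)$).** Here $P$ is a particle at $x$ of type $j\ge\ell(x)$. Put $w=a(x)/(\kappa\mu_jq(x))$.
>
> 1. If the recorded path of $P$ has a node after $x$ of level at most $j$, let $y$ be the first one.
>    - If $\ell(y)=j$, set $z=\mathrm{Verify}(P,y,\kappa)$.
>    - If $\ell(y)<j$, set $z=$ VOID with probability $a(y)/(\kappa\mu_jq(y))$, and $z=$ FAIL otherwise.
>    - If $z\neq$ FAIL, return $z$.
> 2. If $j<L$, call $\mathrm{Verify}(P',x,(1-w)\kappa)$ on each $P'$ in the litter of $P$ at $x$, in order. Return the first result that is a string, if there is one.
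> 3. If $j=L$, return each $xv$ with probability $e(xv)\big/\big(\kappa\mu_Lq(x)-\sum_{u\in\mathcal V}a(xu)\big)$.
> 4. If nothing has been returned, return FAIL.

**The full scheme.** An *attempt* runs Algorithm 1 and then calls Verify on the root particle with $\kappa=3$. SplitSampling drafts a Poisson number of independent attempts and evaluates the union of their trees in one target pass. It emits the first string returned. If there is none, it emits one token from $p(\cdot\mid\varnothing)$.

## 4 Theoretical Guarantees

**Theorem 2 (Exactness of an attempt).** *Assume (3), and let $a\le\pi$ be an on-path profile with exit law $e$. For every target, an attempt returns each string $z$ with probability exactly $e(z)/3$, and otherwise fails. It reads only rows at $T\cup\{\varnothing\}$, and*
$$\mathbb E|T|\le n\|q\|+4(L+1)\|\pi\|.$$

**Proof sketch.** (i) Each call succeeds with probability $w$, and then reproduces the walk until it halts or drops below level $j$. (ii) Step 1 returns with some probability $\beta$ that depends on unobserved rows. Summing over the geometric litter multiplies the output of Step 2 by $1/(1-\beta)$, so $\beta$ cancels. (iii) Passing to the next type lowers $\kappa$ by at most $1$ for each of the first two types and by at most $1/(L+1)$ afterwards. Starting from $3$, all probabilities stay valid. Appendix A gives the full proof.

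**From attempts to the ceiling.** Three choices of guide give our main result (Appendix B). In part (iii), a *call* evaluates at most $N$ new nodes, chosen adaptively. The evaluated set must stay prefix-closed and must contain the accepted nodes.

**Theorem 3 (Realization of any proxy).** *Let $N\ge D$ be an integer, let $\|\pi\|\le N$, and let $B>0$. The following constructions do not depend on the target, and their guarantees hold for every target.*

1. *(Every prefix.) With $L=\lceil\log D\rceil$, an implementable scheme of budget $B$ satisfies*
$$A(x)=\Big(1-\exp\Big(-\frac{B}{(12L+15)N}\Big)\Big)\,a_\pi(x)\quad\text{at every node }x.$$
2. *(Acceptance length.) For $0<\delta<1$ and $L=\lceil\log((1+\ln D)/\delta)\rceil$, an implementable scheme of budget $B$ satisfies*
$$\tau\ge(1-\delta)\Big(1-\exp\Big(-\frac{B}{(12L+15)N}\Big)\Big)\,\tau_\pi.$$
3. *(Exact attainment.) An output with law exactly $e_\pi$ can be produced with at most $42\log^*D$ calls in expectation.*

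**The overheads are necessary.** Each part has a matching lower bound (Appendix C).

**Theorem 4 (Tightness).** *Each statement holds for infinitely many $D$, with $N=D$, a suitable vocabulary, and $\|\pi\|\le N$.*

1. *For every $B>0$ there is a proxy with the following property. If an implementable scheme of budget $B$ has $A\ge\alpha\,a_\pi$ for all targets, then*
$$\alpha\le1-\exp\Big(-\frac{71B}{N\log D}\Big).$$
2. *For every $B\ge N$ there is a proxy such that every implementable scheme of budget $B$ satisfies, for some target,*
$$\tau\le\frac{292B}{N\log\log D}\,\tau_\pi.$$
3. *There is a proxy such that every procedure producing the law $e_\pi$ for all targets needs $\Omega(\log^*D)$ expected calls on some target.*

**Choosing the proxy.** Let $\mathcal P$ be any distribution over targets, expressing what the drafter knows in the current context. Define
$$\Phi(N)=\max_{\|\pi\|\le N}\ \mathbb E_{p\sim\mathcal P}\sum_x\ \min_{u\preceq x}\ \pi(u)\,p(x\mid u).\tag{4}$$
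Here $\pi(\varnothing)=1$, and $p(x\mid u)$ is the product of the target probabilities from $u$ to $x$. The objective is concave in $\pi$.

**Corollary 5 (Joint design).** *Let $N\ge D\ge4$. Every scheme of budget $N$ whose drafter does not depend on $p$ has $\mathbb E_{\mathcal P}\tau\le\Phi(N)$, even if its verifier reads the whole target. An implementable scheme attains $\Omega(\Phi(N)/\log\log D)$ with budget $N$. Another attains $(1-\varepsilon)\Phi(N)$ with budget $O_\varepsilon(N\log\log D)$.*

*Proof.* Unrolling (1) shows that the sum in (4) is $\tau_\pi$. The upper bound is Lemma 1 with $\pi(x)=\Pr[x\in T]$. For the rest, apply Theorem 3(ii) to a maximizer. Take $\delta=1/2$ and $B=N$, or take $\delta=\varepsilon/2$ and $B=(12L+15)N\ln(2/\varepsilon)$. ∎

Theorem 3 also removes the need to choose a side of the dilemma. Let $\pi$ be the pointwise maximum of the inclusion probabilities of a top-$K$ tree, a static sampled tree and a RheoSampling tree. At the stated overhead, one scheme then approaches the best of the three at each prefix and for each target, whichever lossless verifiers they use.

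**Looking ahead is necessary.** Call an implementable scheme *layer-wise* if its verifier descends from the root and, at $x$, uses only rows at prefixes of $x$ to choose the next token and whether to continue. RheoSampling is layer-wise for every valid proxy and every value of its rheostat parameter. No such scheme can have the guarantees of Theorem 3 (Appendix D).

**Proposition 6.** *Let $\mathcal V=\{0,1\}$ and $\pi(x)=2^{-|x|}$, so that $\|\pi\|=D$. For every layer-wise scheme of budget $B$, some target has $\tau_\pi\ge D/11$ and $\tau\le\sqrt D\log(2B+2)$.*

**Remark 7 (Randomness carried across rounds).** Methods such as DICE [9] reuse randomness in later rounds, so a single round need not satisfy (2). The ceiling still controls them. Take any coupling of $X\sim p$ with a tree whose inclusion probabilities are at most $\pi$, and let $M$ be the length of the longest prefix of $X$ in the tree.

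Call $u$ *bad* if it is a minimal node with $p(u)>\pi(u)/\delta$. Bad nodes are incomparable, so the tree contains one with probability at most $\sum_{u\text{ bad}}\pi(u)\le\delta$. On nodes with no bad prefix, $a_{\pi/\delta}=p$. Hence $\sum_{|x|=t}a_{\pi/\delta}(x)\ge\Pr[M\ge t]-\delta$ for every $t$.

## 5 Related Work

**Speculative decoding and tree structures.** SpecInfer [3] and Sequoia [4] fix the topology in advance, whereas EAGLE-2 [5] and OPT-Tree [6] select it from draft scores. The separation of a proxy from the sampling probability is due to RheoSampling [7], where the proxy is a ranking score. Tsubame [8] and DICE [9] give other lossless combinations of sampling and adaptive topology. Limits on acceptance are known for fixed trees [14] and for particular protocols or source models [15, 16]. Our comparison covers all tree distributions and assumes nothing about the target. Proposition 6 uses an entropy count in the spirit of [15], and [16] has a related bound for token-by-token verifiers.

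**Multi-draft verification strategies.** Block verification [10] attains (1) when $\pi$ is the law of one sampled chain. Step 3 of Algorithm 2 is its residual step. Traversal Verification [11] and UniVer [13] extend sequence-level verification to trees. The closest optimality result is that of Thomas, Hidary and Pal [12]. They describe the best verifier for independent sampled paths by a linear program, and find that off-path target information can help. Theorem 3 bounds the value of that information for arbitrary random trees, provided the tree may be redrawn.

**Splitting and rounding.** Particle splitting with threshold pruning comes from RESTART [17]. Drawing a tree that meets an unknown flow is the rounding problem for the group Steiner tree relaxation [18], and the additive use of $\kappa$ parallels resistance bounds for tree percolation [19]. Those results bound the probability of reaching a set, while losslessness requires an exact output law. Our hard instances adapt the random-subtree construction of Halperin et al. [20]. Cancelling an unknown probability by a geometric series is a standard device for Bernoulli factories [21].

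## 6 Conclusion

The inclusion probabilities of a random draft tree bound what any lossless verifier can accept, and SplitSampling reaches that bound from these probabilities alone. The optimal worst-case overhead is $\Theta(\log D)$ for all prefixes, $\Theta(\log\log D)$ for acceptance length, and $\Theta(\log^*D)$ in target calls. Up to these factors, designing a stochastic dynamic tree amounts to choosing its proxy.

## References

[1] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[2] C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

[3] X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. ASPLOS, 2024.

[4] Z. Chen et al. Sequoia: Scalable and robust speculative decoding. NeurIPS, 2024.

[5] Y. Li, F. Wei, C. Zhang, H. Zhang. EAGLE-2: Faster inference of language models with dynamic draft trees. EMNLP, 2024.

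[6] J. Wang et al. OPT-Tree: Speculative decoding with adaptive draft tree structure. TACL, 2025.

[7] Q. Hu, Y. Weng, B. Zhang, T. Yairi. RheoSampling: Resolving the one-hot dilemma in stochastic dynamic-tree speculative decoding. arXiv:2609.21827, 2026.

[8] Y. Weng, Q. Hu, T. Yairi. Tsubame: Tree replay for diffusion-based speculative decoding. arXiv:2609.33652, 2026.

[9] G. Zeng, A. Zanette. Speculative decoding is less speculative than you think. arXiv:2611.27891, 2026.

[10] Z. Sun et al. Block verification accelerates speculative decoding. ICLR, 2025.

[11] Y. Weng et al. Traversal verification for speculative tree decoding. NeurIPS, 2025.

[12] R. Thomas, D. Hidary, A. Pal. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961, 2026.

[13] Y. Weng, Q. Hu, T. Yairi. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543, 2026.

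[14] S. Hu, X. Ren, Z. Lu, P. Zhou. Where draft trees lose target mass: Exit-guided speculative decoding. arXiv:2610.11750, 2026.

[15] S. Kobus, D. Gündüz. Speculative sampling via exponential races. Findings of ACL, 2025.

[16] T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.

[17] M. Villén-Altamirano, J. Villén-Altamirano. RESTART: A method for accelerating rare event simulations. 13th International Teletraffic Congress, 1991.

[18] N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms 37, 2000.

[19] R. Lyons. Random walks, capacity and percolation on trees. Ann. Probab. 20, 1992.

[20] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. SIAM J. Comput. 36, 2007.

[21] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.

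## A Losslessness of SplitSampling

### A.1 Proof of Lemma 1

Let $X$ be the autoregressive extension of $O$. If $x\preceq X$, then either $x$ is accepted, or $O\preceq x$ and the token after $x$ is drawn from $p(\cdot\mid x)$. Therefore
$$\Pr[xv\preceq X]=\Pr[xv\preceq O]+\big(\Pr[x\preceq X]-A(x)\big)p(v\mid x).$$
Losslessness says that the left side always equals $\Pr[x\preceq X]\,p(v\mid x)$, which is (2). For an exit law, $A=a$ and $\Pr[xv\preceq O]=a(xv)+e(xv)$, so (2) holds.

By (2), a lossless round has $A(xv)\le A(x)p(v\mid x)$. Accepted nodes lie in $T$, so also $A(xv)\le\pi(xv)$. Induction gives $A\le a_\pi$. For equality, run the walk of $a_\pi$ and let $T$ be the set of nodes it visits. ∎

### A.2 Structural Properties of an Attempt

**Size.** We claim that for $0\le j\le L$, the expected number of type-$j$ particles at $x$ after splitting is $\mu_jq(x)$. Use induction on $|x|$ and then on $j$. If $j\le\ell(x)$, these particles are the arrivals from the parent $u$, with mean $\mu_jq(u)\cdot q(x)/q(u)$. If $j>\ell(x)$, they are born at $x$, with mean $\mu_{j-1}q(x)\cdot\mu_j/\mu_{j-1}$.

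A node enters $T$ only through a surviving arrival. When $\ell(x)\ge1$ we have $2^{\ell(x)-1}nq(x)<\pi(x)$. Hence
$$\Pr[x\in T]\le\sum_{j=0}^{\ell(x)}\mu_jq(x)\le nq(x)+4(L+1)\pi(x).$$
Summing over nodes gives the size bound of Theorem 2.

**Target access.** Verify is called only at points of $T\cup\{\varnothing\}$. A pruned move ends at a node whose parent is in this set. Since $a$ is on-path, every quantity in Algorithm 2 is computable from rows at $T\cup\{\varnothing\}$.

**Valid probabilities.** Put $\lambda_{-1}=1$, $\lambda_j=2^jn$ for $j\ge0$, and $R_j=\sum_{i=j}^L\lambda_i/\mu_i$. If $\ell(x)\le j$, then $a(x)\le\lambda_jq(x)$. At the root this uses $n\ge1$.

Every call of type $j$ has $\kappa>R_j$. This holds initially, since $R_{-1}=2+L/(L+1)<3$. Step 1 changes neither $j$ nor $\kappa$. In Step 2,
$$(1-w)\kappa=\kappa-\frac{a(x)}{\mu_jq(x)}\ge\kappa-\frac{\lambda_j}{\mu_j}>R_{j+1}.$$
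It follows that $w\le\lambda_j/(\kappa\mu_j)<1$, and the same bound holds for the coin in Step 1. The probabilities in Step 3 sum to
$$\frac{a(x)-\sum_ua(xu)}{\kappa\mu_Lq(x)-\sum_ua(xu)}.$$
Because $w<1$, the denominator is positive and the ratio is below $1$.

### A.3 Proof of Theorem 2 via Geometric Cancellation

For a string $z$, let $F_j(x,z)$ be the probability that the walk of $a$ visits $x$, visits no node of level below $j$ after $x$, and outputs $z$. Let $F_j(x,\mathrm{VOID})$ be the probability that it visits $x$ and later visits a node of level below $j$. These quantities sum to $a(x)$.

**Lemma 8.** *Let $P$ be a type-$j$ particle at $x$, with $\ell(x)\le j$ and $\kappa>R_j$. For every $z\neq\mathrm{FAIL}$,*
$$\Pr[\mathrm{Verify}(P,x,\kappa)=z]=\frac{F_j(x,z)}{\kappa\mu_jq(x)}.$$
*The probability is over the moves and litters of $P$ from $x$ onward, their descendants, and the verifier's coins.*

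*Proof.* We use downward induction on $|x|$ and, for fixed $x$, downward induction on $j$. Put $c=1/(\kappa\mu_jq(x))$.

Let $Y$ be the set of minimal nodes $y\succ x$ with $\ell(y)\le j$. It is empty if $|x|=D$ or $j=-1$. Write $F_j(x,\cdot)=G+E$, according to whether the walk visits $Y$ or halts without doing so. Then $E$ is supported on strings, and
$$G(z)=\sum_{y\in Y:\,\ell(y)=j}F_j(y,z)+\mathbf 1[z=\mathrm{VOID}]\sum_{y\in Y:\,\ell(y)<j}a(y).$$
Let $g$ and $h$ be the total masses of $G$ and $E$. Then $w=c(g+h)$.

*Step 1.* The particle cannot be pruned strictly between $x$ and $Y$, so it reaches $y\in Y$ with probability $q(y)/q(x)$. If $q(y)=0$, then $a(y)=0$ by (3). Apply the induction hypothesis when $\ell(y)=j$, and the definition of the coin when $\ell(y)<j$. The factors $q(y)$ cancel, and Step 1 returns $z$ with probability $cG(z)$. The call continues with probability $1-cg$, independently of the litter at $x$ and its descendants.

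*Step 2 ($j<L$).* For strings $z$ we have $E(z)=F_{j+1}(x,z)$. Put $b=\mu_{j+1}/\mu_j$. By induction, each member of the litter independently returns the string $z$ with probability $c'E(z)$, where $c'=c/(b(1-w))$. Hence Step 2 returns $z$ with probability
$$\sum_{i\ge1}\Big(\frac b{1+b}\Big)^i(1-c'h)^{i-1}c'E(z)=\frac{bc'E(z)}{1+bc'h}=\frac{cE(z)}{1-w+ch}=\frac{cE(z)}{1-cg}.$$

*Step 3 ($j=L$).* Now $Y$ is the set of child nodes of $x$. So $E(xv)=e(xv)$ and $g=\sum_ua(xu)$, and this step also returns $z$ with probability $cE(z)/(1-cg)$.

In both cases the total probability of $z$ is $cG(z)+cE(z)=cF_j(x,z)$. ∎

At the root, $c=1/3$, $F_{-1}(\varnothing,z)=e(z)$ for strings $z$, and $F_{-1}(\varnothing,\mathrm{VOID})=0$. This proves Theorem 2. ∎

## B Realizing the Ceiling (Proof of Theorem 3)

**Setup.** For a node $x$, let $S(x)=\sum_{y\succeq x}\pi(y)$, and set $S(\varnothing)=N$. Then $\sum_vS(xv)\le S(x)$.

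Suppose an attempt has expected size at most $W$, and run $\mathrm{Poisson}(B/W)$ attempts. The budget is at most $B$. By Theorem 2, with probability $1-\exp(-B/(3W))$ some attempt succeeds, and the output then has law $e$. Otherwise it is one target token. Both laws are lossless, so their mixture is too, and at every node
$$A(x)=\big(1-\exp(-B/(3W))\big)\,a(x).\tag{5}$$

### B.1 Every Prefix

Take $q=S/N$, $n=N/D$, $L=\lceil\log D\rceil$ and $a=a_\pi$. Then $2^Lnq\ge S\ge\pi$, and
$$n\|q\|=\frac1D\sum_y|y|\,\pi(y)\le N.$$
Thus $W=(4L+5)N$ is valid, and (5) proves part (i). ∎

### B.2 Acceptance Length

Let $\eta=\sum_{t=1}^D1/t\le\min\{D,1+\ln D\}$. Take $n=N/\eta$, and $q(x)=S(x)/(N|x|)$ on the nodes. This is a guide, and
$$n\|q\|=\frac1\eta\sum_y\pi(y)\sum_{t=1}^{|y|}\frac1t\le N.$$
Run SplitSampling with the proxy $\pi'=\min\{\pi,2^Lnq\}$ and its ceiling. Again $W=(4L+5)N$ is valid. By (5), it remains to show $\tau_{\pi'}\ge(1-\delta)\tau_\pi$.

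Let $\Gamma$ be the set of minimal nodes $u$ with $a_\pi(u)>2^Lnq(u)$. By induction in (1), $a_{\pi'}=a_\pi$ on nodes with no prefix in $\Gamma$. For $u\in\Gamma$, since $2^L\ge\eta/\delta$,
$$\sum_{y\succeq u}a_\pi(y)\le S(u)=\eta|u|\,nq(u)\le\delta|u|\,a_\pi(u).$$
The walk of $a_\pi$ visits at most one $u\in\Gamma$, and then accepts at least $|u|$ tokens. So $\sum_{u\in\Gamma}|u|a_\pi(u)\le\tau_\pi$, and the total loss is at most $\delta\tau_\pi$. ∎

### B.3 Exact Attainment

Write $a=a_\pi$ and $e=e_\pi$. When $a(x)>0$, let $Z(x)=S(x)/a(x)$. Then $Z(\varnothing)=N$, and $Z\ge1$ because $S\ge\pi\ge a$ on nodes. We simulate the walk in stages, starting at the root.

**One stage.** Suppose the walk is at $x$, with $Z(x)\le N$. Treat $x$ as the root and take
$$q(y)=\frac{S(y)}{S(x)},\qquad n=\frac ND,\qquad L=\min\Big\{\Big\lceil\frac N{Z(x)}\Big\rceil,\lceil\log D\rceil\Big\},\qquad \pi'=\min\Big\{\frac{\pi}{a(x)},\,2^Lnq\Big\}.$$
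A *checkpoint* is a minimal node $y\succ x$ with $a(y)/a(x)>2^Lnq(y)$. It satisfies
$$1\le Z(y)<\frac{Z(x)}{2^Ln}.\tag{6}$$
Let $a'(y)=0$ at and below checkpoints, and $a'(y)=a(y)/a(x)$ elsewhere. This is an on-path profile with $a'\le\pi'$.

Repeat attempts for $a'$ until one returns a string $z$. If $z$ is a checkpoint, begin a new stage at $z$ with probability $a(z)/(a(z)+e(z))$. In every other case, output $z$.

The exit law of $a'$ gives a checkpoint $z$ mass $(a(z)+e(z))/a(x)$. It gives a string $z$ with no checkpoint prefix mass $e(z)/a(x)$. Thus the stage reproduces the walk from $x$ until it halts or visits a checkpoint, and the final output has law $e$.

**Cost of a stage.** We have $\|q\|\le D$ and $\|\pi'\|\le Z(x)$. An attempt therefore has expected size at most
$$N+4\big(N/Z(x)+2\big)Z(x)\le13N.$$
Evaluating $x$ and the tree in order of depth takes $\lceil(|T|+1)/N\rceil\le1+|T|/N$ calls, at most $14$ in expectation. The expected number of attempts is $3$, so Wald's identity gives at most $42$ expected calls.

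**Number of stages.** Let $x_0=\varnothing,x_1,\dots$ be the starting points and put $r_i=N/Z(x_i)$. If stage $i$ has a checkpoint, (6) gives $2^L<D$. Hence $L=\lceil r_i\rceil$, so $2^{r_i}<D$ and, by (6) again, $r_{i+1}>2^{r_i}$. Since $r_0=1$, there are at most $\log^*D$ stages. ∎

## C Optimality of the Overheads (Proof of Theorem 4)

### C.1 A Branch That Is Expensive to Traverse

The *branch* $\mathrm{Br}(H,d)$ consists of paths, called *segments*, arranged in $H$ tiers. A segment in tier $j$ has $d2^{H-j}$ nodes. Tier 1 has one segment, and each segment of tier $j<H$ ends in a *fork* into four segments of tier $j+1$. The last nodes of the tier-$H$ segments are *tips*.

At each fork, independently *mark* a uniformly random pair of the four segments. A node is *live* if its path takes a marked segment at every fork it passes.

**Lemma 9.** *A fixed prefix-closed set of $C$ nodes in $\mathrm{Br}(H,d)$ contains a live tip with probability at most $32C/(H^2d2^H)$.*

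*Proof.* Let $P$ be this probability. Put $c=C/(d2^{H-1})$ and $\phi(P)=P+P^2/6$. It suffices to prove, by induction on $H$, that
$$c\ge\frac{(H+1)^2}{16}\,\phi(P).$$
We may assume $P>0$, so the set contains the first segment. For $H=1$ we have $c=1\ge7/24$.

For $H\ge2$, let $c_i$ and $P_i$ be the corresponding values in the four sub-branches. Put $s=\sum P_i$ and $Q=\sum P_i^2$. Then $c=1+\frac12\sum c_i$. Averaging over the six marked pairs gives
$$P=\frac s2-\frac{s^2-Q}{12}\le\frac s2.$$
Consequently
$$\frac12\sum_i\phi(P_i)=P+\frac{s^2}{12}\ge\phi(P)+\frac{P^2}6.$$
By induction, the AM–GM inequality, and $P\ge\frac67\phi(P)$,
$$c\ge\frac{H^2}{16}\phi(P)+1+\frac{H^2P^2}{96}\ge\frac{H^2}{16}\phi(P)+\frac{HP}{2\sqrt6}\ge\Big(\frac{H^2}{16}+\frac{3H}{7\sqrt6}\Big)\phi(P).$$
Finally, $3H/(7\sqrt6)\ge(2H+1)/16$ for $H\ge2$. ∎

The bound is linear in $C$. It therefore applies to random sets independent of the marking, and it adds over branches. In the instances below, $\pi$ vanishes outside the tree described, and unspecified target rows are fixed arbitrarily.

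### C.2 Every Prefix

Let $N=D=H2^H$ and $t=32B/(HN)$, and choose an integer $m\ge2t$. Attach $2m$ copies of $\mathrm{Br}(H,1)$ to the root. Set $\pi=1/(m2^{j-1})$ on tier $j$. Each tier has mass $2^H$, so $\|\pi\|=N$.

Select $m$ branches uniformly, independently of the markings. The target enters a uniform selected branch, follows each segment, and chooses uniformly between the marked segments at each fork. On live nodes of selected branches, $p=\pi=a_\pi$. The values of $a_\pi$ at their tips sum to $1$. So $\alpha$ is at most the probability that $T$ contains one of these tips, and we may average this probability over targets.

Let $U$ count the branches, selected or not, in which $T$ contains a live tip. Lemma 9 gives $\mathbb EU\le t$. Let $f(u)$ be the probability that the selection avoids $u$ given branches. The difference $f(u)-f(u+1)$ is the probability that the first selected branch in a fixed order is number $u+1$. This is nonincreasing in $u$, so $f$ is convex and nonincreasing. For $u\le\lceil t\rceil$,
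$$f(u)=\prod_{i=0}^{u-1}\frac{m-i}{2m-i}\ge3^{-u}.$$
Interpolating linearly and applying Jensen's inequality gives $1-\alpha\ge\mathbb Ef(U)\ge f(t)\ge3^{-t}$. Part (i) follows from $H\ge\frac12\log D$ and $64\ln3<71$. ∎

### C.3 Acceptance Length

**The proxy.** Let $H\ge2$ and $s=2^H$. For $1\le i\le s$, *gadget* $i$ consists of $k_i=2^{s-i}$ copies of $\mathrm{Br}(H,2^i)$ attached to a common entry. Below each tip, add a single child called a *gate*. Attach gadget 1 to the root, and a copy of gadget $i+1$ to each gate of gadget $i$. Attach a path of $\Lambda$ nodes, called a *tail*, to each gate of gadget $s$, where
$$M=H2^{s+H-1},\qquad\Lambda=sM.$$

Let $q$ be the law of the descent that chooses uniformly among the children in this tree. Set $\pi=k_i2^{j-1}q$ on tier $j$ of gadget $i$, and $\pi=q$ on gates and tails. The copies of each gadget have total mass $M$, so $\|\pi\|=2\Lambda+s\le3\Lambda$. The gates of gadget $i$ have depth $t_i\le2^{i+H+1}$, and the total depth is at most $2\Lambda$. Take $N=D=3\Lambda$. Then $H\ge\frac12\log\log D$. Choose $|\mathcal V|\ge DB+1$.

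**The target.** Given the scheme, choose $i$ such that $T$ has at most $B/s$ expected nodes in the copies of gadget $i$. The target follows $q$ outside these copies. In each copy it enters one hidden, uniformly chosen branch and follows marked segments uniformly. At a tip it moves to the gate with probability $1/W$, where $W=k_i2^{H-1}$. Otherwise it emits a hidden token $v^*$, chosen uniformly among the $|\mathcal V|-1$ other tokens.

On its support, the target satisfies $p=\pi$ in gadget $i$ and $p=q\le\pi$ on the rest of the tree. Hence $a_\pi=p$ on the tree, and the tails give
$$\tau_\pi\ge\Lambda/W=H2^{H+i}\ge Ht_i/2.\tag{7}$$

**The scheme.** Average over the hidden choices. By Lemma 9, the probability that $T$ contains a live tip of a hidden branch is at most
$$\frac1{k_i}\cdot\frac{32B/s}{H^22^{i+H}}=\frac{48B}{HN}.$$
By (2), the acceptance probabilities of the gates at depth $t_i$ sum to at most $48B/(HNW)$. Any other node of that depth with positive target probability is a tip followed by $v^*$. The tree contains such a node with probability at most $B/(|\mathcal V|-1)\le1/D$. Therefore
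$$\mathbb E\tau\le(t_i-1)+D\Big(\frac{48B}{HNW}+\frac1D\Big)\le\frac{2+144B/N}{H}\cdot\frac\Lambda W.$$
Some target does no better than this average. Part (ii) follows from (7) and $B\ge N$. ∎

### C.4 Exact Attainment

**The instance.** Set $J_0=0$, $H_i=2^{J_{i-1}+2i+6}$ and $J_i=J_{i-1}+H_i$ for $1\le i\le s$. Let $N=D=2^{s+J_s}H_s$. For $i\ge2$ we have $J_i\le2^{2^{J_{i-1}}}$, so $\log^*D=O(s)$.

Attach to the root a tree of segments with $J_s$ tiers, forked and marked as in Appendix C.1. *Phase* $i$ consists of the tiers $J_{i-1}<j\le J_i$. A segment in such a tier has the integer length $d_j=N/(2^{i+j}H_i)$. Thus phase $i$ is a union of copies of $\mathrm{Br}(H_i,d_{J_i})$. Set $\pi=2^{1-j}$ on tier $j$. Phase $i$ has mass $N/2^{i+1}$, so the total mass and the depth are at most $N$.

Here *live* refers to the whole path from the root. At live forks the target chooses uniformly between the marked segments. Inside segments it follows the path. All other rows take fixed default values. Then $a_\pi=p$ on the tree, so an output with law $e_\pi$ always accepts a live tip of phase $s$.

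**One phase per call.** Let $\mathcal E_i$ be the event that a live tip of phase $i$ is evaluated within $i$ calls, with $\mathcal E_0=\emptyset$. Fix the procedure's coins. Consider a reference run in which every fork at or below the tips of phase $i-1$ receives its default row. For $i=1$, this means every fork. The reference run is independent of the markings inside phase $i$.

Outside $\mathcal E_{i-1}$, prefix-closure implies that the first $i-1$ calls evaluate no live node at or below those tips. The real run then makes the same first $i$ queries as the reference run. Moreover, any live tip of phase $i$ found in call $i$ lies in a branch untouched by the earlier calls.

In the reference run, call $i$ places at most $N$ nodes in untouched branches, and they form a prefix-closed set in each. A live tip is also live within its own branch. Summing Lemma 9 over these branches gives
$$\Pr[\mathcal E_i\setminus\mathcal E_{i-1}]\le\frac{32N}{H_i^2\,d_{J_i}2^{H_i}}=\frac{2^{5+i+J_{i-1}}}{H_i}=2^{-i-1}.$$
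Hence $\Pr[\mathcal E_s]\le1/2$. The expected number of calls, averaged over targets, is at least $s/2=\Omega(\log^*D)$. ∎

## D Layer-wise Verification (Proof of Proposition 6)

Let $\theta=D^{-1/2}$ and $p(1\mid x)=(1+\theta\sigma_x)/2$, where the $\sigma_x$ are independent uniform signs.

**The ceiling.** Fix the signs and let $X\sim p$. The ratio $r_t=2^tp(X_{1:t})$ is a nonnegative submartingale with $r_0=1$ and $\mathbb Er_D=(1+\theta^2)^D<2.75$. By Doob's inequality, $\max_tr_t\le5.5$ with probability at least $1/2$. Unrolling (1),
$$\sum_{|x|=D}a_\pi(x)=\mathbb E\big[1/\max_tr_t\big]\ge1/11.$$
Hence $\tau_\pi\ge D/11$.

**The scheme.** Let $\omega$ collect the drafter's and verifier's randomness. Whether $x$ is accepted depends only on $\omega$ and the signs at proper prefixes of $x$. Given these, the token emitted after an accepted $x$ is a function of $\sigma_x$. Call an accepted $x$ *pivotal* if this function is not constant.

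Subtracting the two instances of (2) for $\sigma_x=\pm1$ shows that $x$ is pivotal with probability at least $\theta A(x)$. Averaging over the signs, the expected number of pivotal nodes is at least $\theta\,\mathbb E\tau$.

At a pivotal node, the next token is a uniform bit given $\omega$ and the signs read earlier. The entropy chain rule therefore gives $\mathrm H(O\mid\omega)\ge\theta\,\mathbb E\tau$. Given $\omega$, the output has at most $2(|T|+1)$ possible values. So $\mathrm H(O\mid\omega)\le\log(2B+2)$ by Jensen's inequality, and some choice of signs has $\tau\le\sqrt D\log(2B+2)$. ∎

## E Limitations

**Constants and tree size.** The results are theoretical. We have not optimized the constants or measured wall-clock speed. Parts (i) and (ii) of Theorem 3 bound the expected tree size, since truncating the geometric litters would break the exact cancellation. Part (iii) obeys a hard limit on each call.

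**Drafting cost.** By Appendix A.2, an attempt takes $O((L+1)2^Ln(1+\|q\|))$ particle steps in expectation. The guides of Appendix B need the subtree sums $S$. These are directly available when $\pi/N$ is the stopping law of a draft model with a stop token, but they may be hard to compute for an implicitly defined tree. Theorem 2 applies to any available guide satisfying (3). Program (4) has one variable per prefix, so large instances require a parametrized proxy.

**Scope of the comparison.** All guarantees concern one round from a common context. The lower bounds are relative to the ceiling, so they apply to methods that know only the proxy. They do not exclude a cheaper simulation of a particular competitor that uses its full tree distribution.
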